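# Exact order parameters and phase transitions of multi-head continual learning for any number of tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with one readout per task and a strong penalty on weight changes can fit a new task and still fail completely to generalize on it. Shan, Li and Sompolinsky predicted, by a replica calculation for two tasks and one hidden layer, that this failure ends abruptly at a critical load set by task similarity. We prove this prediction for linear networks. We also solve the model for any fixed number of tasks, any depth, general deterministic data and anisotropic penalties on the first layer. The regime of task $t$ is decided by an order-parameter matrix of size at most $t-1$, which obeys an explicit recursion. Longer sequences show behavior that the two-task phase diagram misses. An overfitted task can capture the next one, so that a task that would otherwise generalize fails, while forgetting of the overfitted task diverges. Even when all tasks share one rule and every step is in the generalization regime, the test error can grow exponentially along the sequence. For such a sequence we obtain the growth rate and the whole forgetting curve in closed form.

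## 1 Introduction

In continual learning (CL), a network meets its tasks one at a time and must learn each without losing the earlier ones [2]. Two common safeguards are to give every task its own readout and to penalize changes of the shared weights [3]. When a task has more examples than the network has neurons per layer, a new readout cannot fit it alone. The shared weights must then move, and the penalty decides how.

Shan, Li and Sompolinsky [1] studied this situation in a Gibbs model with $P$ examples per task, width $N$ and load $\alpha=P/N$. For a strong penalty they found a sharp transition at

$$\alpha_c=\gamma_{\rm sim}^{-2},$$

where $\gamma_{\rm sim}$ is an order parameter (OP) measuring the similarity of two tasks. For $1<\alpha<\alpha_c$, the first task is retained and the test error on the second diverges. They called this catastrophic anterograde interference. Above $\alpha_c$, both errors are finite.

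Their derivation uses replicas, a Gaussian approximation of the features, and an assumption that two kernels are proportional. The boundary is obtained for two tasks and one hidden layer. Longer sequences and deeper networks are examined numerically.

Here we solve the strong-penalty limit rigorously for linear networks, the class for which the approximations of [1] are meant to be exact. Theorem 1 gives the phase boundary at every step of an arbitrary sequence, at every depth, without the proportionality assumption. Corollary 3 recovers $\gamma_{\rm sim}^{-2}$ and shows how depth and the penalty modify it. Theorems 4 and 5 describe two effects that require more than two tasks. All proofs are in the Supplementary Information (SI).

## 2 Gibbs Framework for Multi-Head Linear Networks

Task $t=1,\dots,T$ has inputs $X_t\in\mathbb R^{P\times N_0}$ of rank $P$ and labels $Y_t\in\mathbb R^P$. The network has $L$ linear hidden layers of width $N$. We divide all weights by $\sqrt N$. At time $t$, the transposed first layer is $M_t\in\mathbb R^{N_0\times N}$ and the transposed upper layers are $V_t^2,\dots,V_t^L$. Task $s\le t$ is performed with its own frozen readout $a_s$:

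$$f_t^s(x)=\sqrt{N/N_0}\;x^\top M_tV_t^2\cdots V_t^La_s .$$

The weights $\Theta_t=(M_t,V_t^2,\dots,V_t^L,a_t)$ are drawn from the density proportional to

$$\exp\Big\{-\tfrac\beta2|f_t^t(X_t)-Y_t|^2-\tfrac N2\|\Theta_t\|_F^2-\tfrac{N\lambda}2\Big(\|\Lambda_t^{-1/2}(M_t-M_{t-1})\|_F^2+\sum_{l\ge2}\|V_t^l-V_{t-1}^l\|_F^2\Big)\Big\}.\tag{1}$$

The penalty is absent for $t=1$, and we take $\beta\to\infty$. The matrices $\Lambda_t$ are deterministic and positive definite. The choice $\Lambda_t=I$ is the model of [1] with linear neurons, whose prior variance can be set to one by rescaling the labels and $\lambda$.

Let $K_{st}=X_sX_t^\top/N_0$, and let $\Pi_t$ project onto the row space of $X_t$. The rule vector and the effective readout are

$$v_t=\sqrt{N_0/N}\,X_t^\top(X_tX_t^\top)^{-1}Y_t,\qquad b_t=V_t^2\cdots V_t^La_t .$$

Fitting task $t$ means $\Pi_tM_tb_t=v_t$. With $+$ denoting the pseudoinverse, put

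$$S_t=(\Pi_t\Lambda_t\Pi_t)^+,\qquad D_t=S_t-\frac{S_tv_tv_t^\top S_t}{\langle v_t,S_tv_t\rangle}\succeq0 .$$

The loss on a training or test set $(X,Y)$ is $\mathcal L(f)=|f(X)-Y|^2/|Y|^2$. Equivalently,

$$\mathcal L(f_t^s)=|BM_tV_t^2\cdots V_t^La_s-y|^2,\qquad B=\sqrt{N/N_0}\,X/|Y|,\quad y=Y/|Y| .$$

Forgetting $F_{t,s}$ is the loss of $f_t^s$ on the training set of task $s$.

**The limit.** We fix $T$ and $L$ and let $N\to\infty$ under the following assumptions.

1. $P/N\to\alpha>1$, $N_0=O(N)$, and $\lambda\to\infty$ at an arbitrary rate.
2. Each $|v_t|$ has a positive finite limit. The norms of $\Lambda_t$, $\Lambda_t^{-1}$ and the finitely many matrices $B$ under consideration are bounded.
3. Call any finite product $C$ of the matrices $I,\Pi_t,\Lambda_t,S_t,B^\top B$ a *word*. Call $v_t$ and $B^\top y$ *data vectors*. The limits $\tau(C)=\lim P^{-1}\operatorname{Tr}C$ and $\lim v^\top Cv'$ exist for all words and data vectors.

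The third assumption always holds along a subsequence. No statistical model of the data is needed. Because the rate of $\lambda$ is arbitrary, our results also cover the order of limits used in [1], where $N\to\infty$ comes first.

## 3 Phase Transitions in Arbitrary Task Sequences

The mechanism is spectral. Write $b_t=e_t/m_t^N$ with $|e_t|=1$; this defines the pair $(e_t,m_t^N)$ up to a common sign. We show in SI B that $e_t$ nearly minimizes $\langle M_{t-1}e,D_tM_{t-1}e\rangle$ over unit vectors, and that

$$M_t=M_{t-1}-\Lambda_tD_tM_{t-1}e_te_t^\top+o(1).\tag{2}$$

Each task thus reuses the hidden direction that is cheapest to overwrite. Earlier tasks may have made one direction cheaper than all others, creating an eigenvalue below the bulk of the spectrum. Otherwise the network takes a direction at the edge of the bulk. That direction carries no information about the labels, and the readout must diverge to compensate.

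### 3.1 Order Parameters

Introduce symbols $\xi_1,\xi_2,\dots$ that stand for independent $\mathcal N(0,I/N)$ input vectors. Let $\mathcal X_0$ be the Hilbert space generated by the vectors $Cv$ and $C\xi_j$, with

$$\langle Cv,C'v'\rangle=\lim v^\top C^\top C'v',\qquad \langle C\xi_i,C'\xi_j\rangle=\alpha\,\delta_{ij}\,\tau(C^\top C'),\qquad\langle Cv,C'\xi_j\rangle=0 .$$

The closed span of the $C\xi_j$, for one $j$, is the *sector* of $\xi_j$.

The state after task $t$ has three parts:

- unit vectors $\bar e_1,\dots,\bar e_t\in\mathbb R^k$, with $k\le t$, which describe the readout directions;
- a linear map $H_t:\mathbb R^k\to\mathcal X_0$, which describes the first layer on their span;
- a finite-dimensional subspace $\mathcal R_t\subset\mathcal X_0$, spanned by past residuals.

Let $u>0$ be the solution of

$$u\,(u^{1/L}+\alpha-1)=\lim|v_1|^2.\tag{3}$$

The initial state is

$$\bar e_1=1,\qquad H_1=u^{-1/2}v_1+(I-\Pi_1)\xi_1,\qquad \mathcal R_1=\{0\},\qquad m_1=u^{-1/2}.$$

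For step $t\ge2$, abbreviate $H=H_{t-1}$, $S=S_t$ and $D=D_t$. Let $\Psi$ project onto $\mathcal R_{t-1}^\perp$. For $\chi>0$ define

$$R(\chi)=D(I+\chi\Psi D)^{-1},\qquad A_t(\chi)=H^*R(\chi)H,$$

$$\theta(\chi)=\alpha\,\tau\big(S(I+\chi S)^{-1}\big)-\frac1\chi,\qquad q(\chi)^2=\alpha\,\tau\big(\chi^2S^2(I+\chi S)^{-2}\big).$$

The symmetric $k\times k$ matrix $A_t$ is the OP of step $t$. It is positive semidefinite and nonincreasing in $\chi$, by Eq. (S7).

The function $q^2$ increases from $0$ to $\alpha$, so $q(\chi_c)=1$ at a unique point $\chi_c$. Since $\theta'=(1-q^2)/\chi^2$, the function $\theta$ increases strictly from $-\infty$ on $(0,\chi_c]$. The step proceeds as follows.

**(a) Threshold.** If $\lambda_{\min}A_t(\chi_c)<\theta(\chi_c)$, let $\chi_t$ be the unique root of $\lambda_{\min}A_t(\chi)=\theta(\chi)$ in $(0,\chi_c)$. Otherwise let $\chi_t=\chi_c$. Everything below is evaluated at $\chi=\chi_t$.

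**(b) Direction.** Choose $c\in\mathbb R^k$ and $\omega\ge0$ with

$$(A_t-\theta)c=0,\qquad(1-q^2)\,\omega^2=\chi^2|\Psi RHc|^2,\qquad|c|^2+\omega^2=1.\tag{4}$$

Set $r_t=R(Hc+\omega\xi_t)$.

**(c) Update.** If $\omega>0$, append the column $\xi_t-(\chi/\omega)\Psi r_t$ to $H$, set $\bar e_t=(c,\omega)$, and pad the earlier $\bar e_s$ with a zero. If $\omega=0$, set $\bar e_t=c$. Then, with this $H$,

$$m_t=\frac{\langle v_t,SH\bar e_t\rangle}{\langle v_t,Sv_t\rangle},\qquad H_t=H-\Lambda_tr_t\bar e_t^\top,\qquad\mathcal R_t=\mathcal R_{t-1}+\operatorname{span}(r_t).$$

We call the step *regular* in either of two cases:

- $\lambda_{\min}A_t(\chi_c)>\theta(\chi_c)$;
- $\lambda_{\min}A_t(\chi_c)<\theta(\chi_c)$, and the least eigenvalue of $A_t(\chi_t)$ is simple.

At a regular step, Eq. (4) determines $\omega$ and determines $c$ up to sign.

### 3.2 The Limit Theorem and the Three Regimes

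**Theorem 1.** *Suppose steps $2,\dots,T$ are regular. The signs of the $e_t$ can be chosen so that, in probability and for all $s\le t\le T$,*

$$m_t^N\to m_t,\qquad\langle e_s,e_t\rangle\to\langle\bar e_s,\bar e_t\rangle,$$

*and all inner products among the vectors $Cv$ and $CM_te_s$ converge to those among $Cv$ and $CH_t\bar e_s$.*

*In particular, suppose $m_s\ne0$ and one of $s=1$, $s=t$, $L=1$ holds. Then*

$$\mathcal L(f_t^s)\to\langle x,B^\top Bx\rangle-2\langle x,B^\top y\rangle+1,\qquad x=H_t\bar e_s/m_s.\tag{5}$$

*Without regularity, every subsequence has a further subsequence along which, almost surely, each joint limit point of the $m_t^N$ and these inner products is given by some run of the recursion.*

**Corollary 2.** *A regular step lies in exactly one of the following regimes.*

| Regime | Condition | Effective readout |
|---|---|---|
| Overfitting | $\lambda_{\min}A_t(\chi_c)>\theta(\chi_c)$ | diverges, orthogonal to all earlier ones |
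| Generalization | $\lambda_{\min}A_t(\chi_c)<\theta(\chi_c)$ and $m_t\ne0$ | finite |
| Capture | $\lambda_{\min}A_t(\chi_c)<\theta(\chi_c)$ and $m_t=0$ | diverges, overlaps earlier ones |

*An overfitting step leaves the limits (5) of earlier tasks unchanged. Suppose $m_t=0$ and $\omega>0$, which always holds at an overfitting step. Then $\mathcal L(f_t^t)\to\infty$ on every test set with $\tau(B^\top B(I-\Pi_t))>0$.*

When $\Lambda_t=I$, we have $\theta=\alpha/(1+\chi)-1/\chi$ and $\chi_c=1/(\sqrt\alpha-1)$. Define the similarity of task $t$ to its whole history by

$$\gamma_t=1-\frac{1+\chi_t}{\alpha}\,\lambda_{\min}A_t(\chi_t).\tag{6}$$

Substitution in step (a) shows that **task $t$ is in the overfitting regime exactly when $\gamma_t<\alpha^{-1/2}$**. It also shows that $\chi_t=1/(\alpha\gamma_t-1)$ when $\gamma_t>\alpha^{-1/2}$.

### 3.3 Two Tasks: The Effects of Depth and of the Penalty

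Let $\gamma_{\rm feature}=\tau(\Pi_1\Pi_2)$, and let $\vartheta$ be the limiting angle between $v_1$ and $v_2$.

**Corollary 3.** *(i) If $\Lambda_2=I$, then at every depth*

$$\gamma_2=\gamma_{\rm feature}-\frac{u^{1/L}+\alpha-1}{\alpha}\Big(\frac{|\Pi_2v_1|^2}{|v_1|^2}-\cos^2\vartheta\Big).\tag{7}$$

*Suppose $\gamma_2>\alpha^{-1/2}$. Task 2 is captured if $\cos\vartheta=0$. Otherwise it is in the generalization regime, and*

$$|b_2|^2\to\frac{u\,|v_2|^2}{|v_1|^2\cos^2\vartheta}\cdot\frac{\alpha\gamma_2^2-\gamma_2}{\alpha\gamma_2^2-1}.$$

*(ii) For general $\Lambda_2$, put $\Omega=(X_2\Lambda_2X_2^\top/N_0+\chi_cK_{22})^{-1}$ and $\hat Y=K_{21}K_{11}^{-1}Y_1$. Then $\chi_c$ is determined by $\lim N^{-1}\operatorname{Tr}[(\chi_c\Omega K_{22})^2]=1$. Task 2 is in the overfitting regime exactly when*

$$\lim\frac{\chi_c}N\Big[\operatorname{Tr}(\Omega K_{21}K_{11}^{-1}K_{12})-\frac1u\min_{m\in\mathbb R}(\hat Y-mY_2)^\top\Omega(\hat Y-mY_2)\Big]<1.\tag{8}$$

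Under the normalization $Y_1^\top K_{11}^{-1}Y_1=P$, Eq. (3) gives $u=1$. Equation (7) then equals $\gamma_{\rm sim}$ as derived in the supplement of [1]. The main text of the arXiv version prints the cosine without its square; the squared form is the correct one. For any other normalization, $u^{1/L}\to1$ as $L\to\infty$, so increasing the depth drives the OP to $\gamma_{\rm sim}$.

For anisotropic penalties, $\gamma_{\rm sim}$ no longer determines the regime. Take orthogonal inputs, half of them shared, with $v_1=v_2$. Then $\gamma_{\rm sim}^{-2}=4$. Multiply the penalty on the shared directions by $p$, and put $x=p\chi_c/(1+p\chi_c)$ and $x'=\chi_c/(1+\chi_c)$. The equation for $\chi_c$ reads $x^2+x'^2=2/\alpha$, and Eq. (8) reads $\alpha x/2<1$. Hence large $p$ removes overfitting at $\alpha=3$, while small $p$ produces it at $\alpha=5$.

## 4 Longer Task Sequences

Throughout this section $\Lambda_t=I$.

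### 4.1 Long-Term Forgetting in Target-Distractor Sequences

We use an orthogonal version of the target-distractor sequences of [1]. Distinct inputs are orthogonal and have squared norm $N_0$. A fraction $\rho\in(0,1)$ of each task's examples is common to all tasks, with the same labels. The remaining examples are distractors, private to the task and labeled zero. All tasks therefore have the same rule vector $v$.

The test set is one further task of this kind. Let $\mathcal G_t$ be the test loss of $f_t^t$, divided by the limiting test loss when task $t$ is learned alone.

**Theorem 4.** *In this sequence, $\gamma_t=\rho$ for every $t\ge2$ and every depth.*

*If $\alpha\rho^2<1$, then $F_{t,1}\to0$ and $\mathcal G_t\to\infty$ for all $t\ge2$.*

*If $\alpha\rho^2>1$, every step is in the generalization regime. With*

$$\kappa=\frac{\alpha\rho^2-1}{\alpha\rho^2-\rho}\in(0,1),\qquad F_{\max}=\frac{u\alpha\rho}{|v|^2}\Big(1-\frac1{\alpha\rho}\Big)^2\kappa,$$

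*we have, in probability,*

$$\mathcal G_t\to\kappa^{-(t-1)},\qquad F_{t,1}\to F_{\max}\,(1-\kappa^{t-1}).$$

*For $L=1$, moreover, $F_{t,s}\to\kappa^{-(s-1)}F_{\max}(1-\kappa^{t-s})$ for all $s\le t$.*

Forgetting of the first task is exactly an exponential relaxation, with time constant $1/\log(1/\kappa)$. This functional form was fitted empirically in [1] for single-head networks. Here the same time constant also governs an exponential *growth* of the test error.

The cause is drift. Each batch of distractors turns the readout direction by a fixed angle, whereas the rule stays stored along $e_1$. In this sequence, a load above $\alpha_c$ only postpones catastrophic anterograde interference.

### 4.2 Capture by an Overfitted Task

An overfitting step does no harm to earlier tasks with finite readouts, but it can harm the next task. The following result holds for general data.

**Theorem 5.** *Suppose the steps up to $t$ are regular and task $t$ is in the overfitting regime. Let $\varphi=\tau(\Pi_t\Pi_{t+1})$. Let $\gamma'$ be the similarity (6) that task $t+1$ would have if task $t$ were omitted. Then*

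$$\gamma_{t+1}=\max(\varphi,\gamma').$$

*If $\gamma'>\max(\varphi,\alpha^{-1/2})$, the recursion gives the same $m_{t+1}$ as it does with task $t$ omitted.*

*If $\varphi>\max(\gamma',\alpha^{-1/2})$, task $t+1$ is captured. If in addition $\varphi<1$, $L=1$ and $K_{tt}$ has bounded condition number, then $F_{t+1,t}\to\infty$ in probability.*

For example, take $\alpha=16$ and orthogonal inputs. Let task 2 share no input with task 1. Let task 3 have the rule vector of task 1, and let it share 30% of its inputs with task 1 and 40% with task 2. Learned directly after task 1, it is in the generalization regime, because $0.3>1/4$. Learned after task 2, its readout diverges, and so does the error on task 2. As the overlap with task 2 rises through 30%, $|m_3|$ jumps from a positive constant to zero. This transition is therefore discontinuous.

## 5 Discussion

**Related Works.** The model, the overfitting and generalization regimes, and the two-task boundary are due to [1]. That paper also derives a replica Hamiltonian for three tasks and locates the resulting boundary numerically. Ingrosso et al. [4] give a related replica theory for one source task and one target task. Other analyses concern infinitely wide networks [5], networks with few hidden units [6], or shared predictors [7–9]. We know of no earlier proof of the transition, and of no explicit boundary for longer sequences.

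Equation (3) is the single-task kernel renormalization of [10], for which rigorous treatments exist [11, 12]. The reduction to a least singular vector is classical in total and data least squares [13, 14]. For two tasks and $\Lambda_2=I$, the threshold and overlap turn out to be those of a spiked covariance model [15–17].

Our proof uses Gaussian conditioning [18, 19], in a coupling form similar to [20], and randomized block Krylov approximation [21, 22]. The decomposition (S6) is the familiar representation of a circular element in free probability [23]. Identity (S8) is an algebraic counterpart of Gordon's bound [24]. Celentano et al. [25] obtain state evolution for successive strongly convex saddle problems on one Gaussian matrix. Our steps are nonconvex, and overfitting steps have no spectral gap. Lemma 5 in the SI addresses this difficulty.

**Nonlinear Networks.** The calculation in [1] replaces nonlinear features by Gaussian ones. These are described by a kernel $K$ and by a second kernel $\Delta K$ for small weight changes. The two kernels correspond to our $XX^\top/N_0$ and $X\Lambda X^\top/N_0$. Under this correspondence, the equation for $\chi_c$ in Corollary 3 is one of the overfitting-regime equations of [1], and Eq. (8) gives the boundary without assuming $\Delta K\propto K$. We do not prove that the Gaussian replacement is valid for ReLU networks.

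**Extensions and Limitations.** Our limits hold in probability, for fixed $T$ and $L$ and diverging $\lambda$. For $L\ge2$ we determine every phase boundary and the losses of the first and current tasks. We do not determine the forgetting of intermediate tasks, because a vanishing change in the upper layers can be amplified by a large $a_s$. Finite penalties and sequences whose length is comparable to the width remain open.

## References

1. H. Shan, Q. Li, H. Sompolinsky. Order parameters and phase transitions of continual learning in deep neural networks. *PNAS* 123(6), e2501899123 (2026); arXiv:2407.10315.
2. M. McCloskey, N. Cohen. Catastrophic interference in connectionist networks. *Psychol. Learn. Motiv.* 24 (1989).
3. J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. *PNAS* 114 (2017).
4. A. Ingrosso, R. Pacelli, P. Rotondo, F. Gerace. Statistical mechanics of transfer learning in fully-connected networks in the proportional limit. arXiv:2407.07168.
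5. C. Lauditi, B. Bordelon, C. Pehlevan. Transfer learning in infinite width feature learning networks. arXiv:2507.04448.
6. S. Lee, S. Goldt, A. Saxe. Continual learning in the teacher-student setup: impact of task similarity. *ICML* (2021).
7. I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT* (2022).
8. G. Karpel et al. Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844.
9. H. T. Kim, M. Ghasemi. A theory of the effect of overparameterization on the loss of plasticity in continual learning. arXiv:2612.25645.
10. Q. Li, H. Sompolinsky. Statistical mechanics of deep linear neural networks. *Phys. Rev. X* 11, 031059 (2021).
11. B. Hanin, A. Zlokapa. Bayesian interpolation with deep linear networks. *PNAS* 120 (2023).
12. F. Bassetti et al. Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers. arXiv:2406.03260.
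13. G. Golub, C. Van Loan. An analysis of the total least squares problem. *SIAM J. Numer. Anal.* 17 (1980).
14. R. DeGroat, E. Dowling. The data least squares problem and channel equalization. *IEEE Trans. Signal Process.* 41 (1993).
15. J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33 (2005).
16. J. Baik, J. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* 97 (2006).
17. D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17 (2007).
18. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.* 325 (2014).
19. M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57 (2011).
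20. G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782.
21. N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Rev.* 53 (2011).
22. C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS* (2015).
23. D. Voiculescu, K. Dykema, A. Nica. *Free Random Variables*. AMS (1992).
24. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317 (1988).
25. M. Celentano, C. Cheng, A. Pananjady, K. Verchand. State evolution beyond first-order methods I. arXiv:2507.19611.
26. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I (2001).
27. M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18 (2013).
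28. J. Silverstein, Z. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54 (1995).

---

# Supplementary Information

## A Conventions and Standard Facts

A *Gaussian matrix* has independent $\mathcal N(0,1/N)$ entries. Unmarked matrix norms are operator norms. For random quantities, $o(1)$ means convergence to zero in probability, and "bounded" means bounded by a constant with probability tending to one. We take $e_t=b_t/|b_t|$ and use four standard facts.

**(F1)** [26] For $n\ge k$, all singular values of an $n\times k$ Gaussian matrix lie within $\sqrt{k/N}+x$ of $\sqrt{n/N}$, except with probability at most $2e^{-Nx^2/2}$.

**(F2)** If $\boldsymbol\xi$ is an $O(N)\times o(N)$ Gaussian matrix, and $C$ and $v$ are deterministic and bounded, then

$$\|\boldsymbol\xi^\top C\boldsymbol\xi-N^{-1}(\operatorname{Tr}C)I\|=o(1),\qquad|\boldsymbol\xi^\top v|=o(1).$$

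For the first claim, the Hanson–Wright inequality [27] gives probability $e^{-\Omega(N)}$ to a fixed deviation of the bilinear form at two fixed unit vectors. A union bound over nets of size $e^{o(N)}$ finishes the argument. The second claim follows from the second moment.

**(F3)** [28] Let $G$ be an $N_0\times N$ Gaussian matrix. The spectral distribution of $G^\top S_tG$ converges weakly, in probability, to a deterministic law $\mu$. Its Stieltjes transform $\chi(z)=\int(x-z)^{-1}d\mu(x)$ satisfies $z=\theta(\chi(z))$ for $\operatorname{Im}z>0$.

**(F4)** For a Gaussian matrix $Z$ and a symmetric set $\mathcal A$,

$$\Pr(Z\in\mathcal A+h)\ge e^{-N\|h\|_F^2/2}\Pr(Z\in\mathcal A).$$

This follows by averaging the density over $h$ and $-h$ and using $\cosh\ge1$.

## B Reduction of the Gibbs Chain

**Lemma 1.** *We have $|b_1|^2\to u$, and $|a_1|$ and $\|V_1^l\|$ are bounded. There is a Gaussian matrix $G$, independent of $b_1$, with*

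$$M_1=G+\big(v_1/|b_1|-\Pi_1Ge_1\big)e_1^\top .$$

*Proof.* The formula for $M_1$ is Gaussian conditioning on $\Pi_1M_1b_1=v_1$. Integrating out $M_1$ reweights the prior of the other weights by $|b_1|^{-P}\exp(-N|v_1|^2/2|b_1|^2)$.

Under the prior, $|b_1|^2$ is a product of $L$ independent chi-squared variables with $N$ degrees of freedom, each divided by $N$. Their logarithms $x_l$ have posterior density proportional to

$$\exp\Big\{-\frac N2\Big[\sum_l\big(e^{x_l}+(P/N-1)x_l\big)+|v_1|^2e^{-\sum_lx_l}\Big]\Big\}.$$

The bracket is convex and converges locally uniformly to a strictly convex function. By Eq. (3), that function is stationary at $x_l=L^{-1}\log u$. Laplace's method gives $|b_1|^2\to u$.

The reweighting factor is at most $e^{O(N)}$, and its prior mean is at least $e^{-O(N)}$. So (F1), with $x$ a large constant, gives the norm bounds. ∎

**Lemma 2.** *For $t\ge2$, Eq. (2) holds and $\|V_t^l-V_{t-1}^l\|=o(1)$. Moreover,*

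$$\langle M_{t-1}e_t,D_tM_{t-1}e_t\rangle=\lambda_{\min}(M_{t-1}^\top D_tM_{t-1})+o(1),\qquad\frac1{|b_t|}=\frac{\langle v_t,S_tM_{t-1}e_t\rangle}{\langle v_t,S_tv_t\rangle}+o(1).$$

*Proof.* Condition on the previous hidden weights, whose norms are bounded by induction. Drop the index $t$, and put $\varepsilon=\lambda^{-1/2}$ and $\varepsilon'=\varepsilon/\sqrt{1+\varepsilon^2}$.

Without its data term, Eq. (1) is the Gaussian reference law

$$M=M'+\varepsilon\Lambda'^{1/2}Z^1,\qquad V^l=V'^l+\varepsilon'Z^l,\qquad a\sim\mathcal N(0,I/N).$$

Here the $Z^l$ are independent Gaussian matrices, and

$$M'=(I+\varepsilon^2\Lambda)^{-1}M_{t-1},\qquad\Lambda'=\Lambda(I+\varepsilon^2\Lambda)^{-1},\qquad V'^l=V_{t-1}^l/(1+\varepsilon^2).$$

Define $S'$ and $D'$ using $\Lambda'$. Each primed matrix is within $o(1)$ of its value at $\varepsilon=0$.

Integrating out $Z^1$ reweights the remaining variables by

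$$\varpi(b)=|b|^{-P}e^{-NJ(b)/2\varepsilon^2},\qquad J(b)=\frac{\langle M'b-v,S'(M'b-v)\rangle}{|b|^2}.$$

For $b=e/m$ with $|e|=1$, completing the square gives

$$J(b)=\langle M'e,D'M'e\rangle+\langle v,S'v\rangle\Big(m-\frac{\langle v,S'M'e\rangle}{\langle v,S'v\rangle}\Big)^2.\tag{S1}$$

Hence $J_*=\inf J=\lambda_{\min}(M'^\top D'M')$ is bounded, and $m^2=O(1+J)$. Since $|b|^{-P}\le e^{Pm^2/2}$, for small $\varepsilon$ we get

$$\varpi\le\exp\Big\{O(N)-\frac{NJ_*}{2\varepsilon^2}-\frac{N(J-J_*)}{4\varepsilon^2}\Big\}.\tag{S2}$$

We next bound the normalizing constant from below. Fix $\eta>0$. By (S1), there is $b_*$ with $J(b_*)\le J_*+\eta/4$ and with $|b_*|$ and $|b_*|^{-1}$ both $O_\eta(1)$.

For any square matrix $V$, any $x\ne0$ and any $\delta>0$, there are $x'$ and $\Delta$ such that

$$(V+\Delta)x'=x,\qquad|x'|\le|x|/\delta,\qquad\|\Delta\|_F=\delta .$$

Indeed, if $U$ is an orthogonal polar factor of $V$, take $x'=(V+\delta U)^{-1}x$ and $\Delta=\delta Ux'x'^\top/|x'|^2$. Applying this $L-1$ times gives

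$$b_*=(V'^2+\Delta_2)\cdots(V'^L+\Delta_L)a_*,\qquad|a_*|\le\delta^{1-L}|b_*| .$$

Choose $\delta$ with $2L\delta^2\le\eta/2$. Consider the event that $\|V^l-V'^l-\Delta_l\|\le3\varepsilon'$ for all $l$ and $|a-a_*|\le\delta'$. If $\delta'=\delta'(\eta)$ is small and $N$ is large, then on this event $J(b)\le J_*+\eta/2$ and $|b|=O_\eta(1)$. By (F1) and (F4), its reference probability is at least $\exp\{-N\eta/4\varepsilon^2-O_\eta(N)\}$. Therefore

$$\mathbb E\varpi\ge\exp\{-N(J_*+\eta)/2\varepsilon^2-O_\eta(N)\}.$$

Together with (S2), this bounds the posterior density relative to the reference law by

$$\exp\Big\{O_\eta(N)+\frac{N\eta}{2\varepsilon^2}-\frac{N(J-J_*)}{4\varepsilon^2}\Big\}.$$

As $\varepsilon\to0$, the event $J>J_*+4\eta$ has vanishing posterior probability. By (F1), so does the event $\varepsilon'\|Z^l\|>2\sqrt\eta$, for each $l\ge2$. Since $\eta$ is arbitrary, $J(b)=J_*+o(1)$ and the upper layers move by $o(1)$. Equation (S1) now gives both displayed claims.

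Finally, Gaussian conditioning given $b$ yields

$$M=M'-\Lambda'S'(M'e-mv)e^\top+O(\varepsilon).$$

By the estimate on $m$, we have $S'(M'e-mv)=DM_{t-1}e+o(1)$. This proves Eq. (2). ∎

Iterating these lemmas gives

$$M_t=G+\sum_{s\le t}x_se_s^\top+o(1).\tag{S3}$$

Each $x_s$ is a linear combination, with bounded coefficients, of a fixed finite list of vectors $Cv$ and $CGe_j$ with $j\le s$.

**Lemma 3.** *The law $\mu$ in (F3) has a bounded density, and $\lambda_{\min}(M_{t-1}^\top D_tM_{t-1})\le\theta(\chi_c)+o(1)$.*

*Proof.* Let $\nu$ be the limiting law of the nonzero eigenvalues of $S_t$. It is supported in $[s_0,\infty)$ for some $s_0>0$. Taking imaginary parts in $z=\theta(\chi)$ gives

$$1>\alpha\int\frac{|s\chi|^2}{|1+s\chi|^2}\,d\nu(s)\ge\alpha\Big(\frac{s_0|\chi|}{1+s_0|\chi|}\Big)^2 .$$

Because $\alpha>1$, the transform $\chi(z)$ is bounded on the upper half-plane. Stieltjes inversion gives a bounded density.

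Let $x_0=\min\operatorname{supp}\mu$. On $(-\infty,x_0)$, the function $\chi(z)$ is positive and smooth, tends to zero at $-\infty$, and still satisfies $z=\theta(\chi(z))$. Differentiating shows that $\theta'(\chi(z))\neq0$. Thus $\chi(z)<\chi_c$ throughout this interval, and $x_0\le\theta(\chi_c)$.

By (S3), $M_{t-1}^\top D_tM_{t-1}$ differs from $G^\top S_tG$ by a matrix of bounded rank plus $o(1)$. It therefore has the same limiting spectral law, and its least eigenvalue is at most $x_0+o(1)$. ∎

## C Exploring the Gaussian Matrix

A *right query* $w$ reveals $Gw$, and a *left query* $\ell$ reveals $G^\top\ell$. An *exploration* is a deterministic schedule of right and left queries. Each query vector may depend on earlier answers and on auxiliary randomness independent of $G$, which includes $e_1$.

We orthonormalize the queries on each side. A redundant query is replaced by any new orthogonal direction. Let $\mathcal W$ and $\mathcal U$ be the spans of the right and left queries.

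A *closure round* first queries, on the left, the data vectors, $G\mathcal W$, and the images of $\mathcal U$ under the generators of the words. It then queries $G^\top\mathcal U$ on the right. One round multiplies the number of queries by a bounded factor.

**Lemma 4.** *Consider an exploration with $o(N)$ queries, collected in matrices $\mathbf w=(w_j)$ and $\boldsymbol\ell=(\ell_i)$. There are Gaussian matrices $\boldsymbol\xi$ and $\mathbf g$, independent of the auxiliary randomness, such that*

$$G\mathbf w=\boldsymbol\xi+\boldsymbol\ell\,\mathbf g^\top\mathbf w+o(1).\tag{S4}$$

*The column $\boldsymbol\xi_j$ differs from $Gw_j$ by a combination of earlier left queries. The column $\mathbf g_i$ differs from $G^\top\ell_i$ by a combination of earlier right queries.*

*Proof.* Take an independent Gaussian matrix $\zeta=(\zeta_{ij})$. Write $i\prec j$ if $\ell_i$ is queried before $w_j$, and $j\prec i$ otherwise. Define

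$$\boldsymbol\xi_j=Gw_j+\sum_{i\prec j}(\zeta_{ij}-\ell_i^\top Gw_j)\,\ell_i,\qquad\mathbf g_i=G^\top\ell_i+\sum_{j\prec i}(\zeta_{ij}-\ell_i^\top Gw_j)\,w_j .$$

Given the past, the compression of $G$ to the complements of the two current query spans is still Gaussian. This follows by induction, since each query exposes one row or column of that compression.

The components already known have been replaced by unused entries of $\zeta$. Each new column is therefore $\mathcal N(0,I/N)$ and independent of the past.

Now $\mathbf g_i^\top w_j$ equals $\ell_i^\top Gw_j$ if $i\prec j$, and equals $\zeta_{ij}$ otherwise. Hence

$$G\mathbf w=\boldsymbol\xi+\boldsymbol\ell\mathbf g^\top\mathbf w-\boldsymbol\ell\zeta$$

exactly. Both dimensions of $\zeta$ are $o(N)$, so $\|\zeta\|=o(1)$ by (F1). ∎

The error in (S4) is small in operator norm. The identity therefore applies to every unit vector in $\mathcal W$, however that vector depends on $G$. We now show that $\mathcal W$ can be made to contain all the readout directions, without any spectral gap.

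**Lemma 5.** *There is an exploration with $o(N)$ queries such that $\operatorname{dist}(e_t,\mathcal W)=o(1)$ for all $t\le T$.*

*Proof.* Begin by querying $e_1$, and suppose the claim holds before step $t$.

By (S3), $M_{t-1}^\top D_tM_{t-1}-G^\top S_tG$ is, up to $o(1)$, a bounded sum of outer products of the vectors $e_s$, $G^\top D_tx_s$ (with $s<t$) and $G^\top S_tv_t$. After a fixed number of closure rounds, all these vectors are within $o(1)$ of $\mathcal W$. Thus

$$M_{t-1}^\top D_tM_{t-1}=\Sigma+o(1),\qquad\Sigma=G^\top S_tG+E,$$

where $E$ is symmetric, has bounded norm and rank, and has range in $\mathcal W$. Put $\sigma_0=\lambda_{\min}\Sigma$. Lemma 2 gives $\langle e_t,\Sigma e_t\rangle=\sigma_0+o(1)$.

Fix a small $\delta>0$. Let $x$ be the spectral projection of $e_t$ onto $[\sigma_0,\sigma_0+\delta/2]$, so that $|x-e_t|=o(1)$. Let $\mathcal V$ be the spectral subspace for $[\sigma_0,\sigma_0+\delta]$. If $\mu_0$ bounds the density in Lemma 3, then $\dim\mathcal V\le2\mu_0\delta N$ with probability tending to one.

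Draw an $N\times n$ Gaussian matrix $\Phi$, with $n=\lceil8\mu_0\delta N\rceil$, independent of the entire learning process and of the exploration so far. By (F1), its projection onto $\mathcal V$ is surjective and has least singular value at least $\sqrt{\mu_0\delta}$, with probability tending to one.

A shifted Chebyshev polynomial, multiplied by $\delta$, gives a polynomial $p$ of degree $O(\delta^{-1/2}\log(1/\delta))$ such that

- $|p|\ge1$ on $[\sigma_0,\sigma_0+\delta/2]$;
- $|p|\le\delta$ on the part of the spectrum above $\sigma_0+\delta$.

Choose $z\in\operatorname{range}\Phi$ whose projection onto $\mathcal V$ is $p(\Sigma)^{-1}x$, with $|z|=O(\delta^{-1/2})$. The inverse is taken on the lower spectral window. Then

$$|p(\Sigma)z-x|\le\delta|z|=O(\sqrt\delta).$$

Since $E$ has range in $\mathcal W$, the vector $p(\Sigma)z$ lies in

$$\sum_{j\le\deg p}(G^\top S_tG)^j\,(\mathcal W+\operatorname{range}\Phi).$$

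This space can be explored without knowing $E$, $z$ or $e_t$. The number of queries needed is

$$O\big(\deg p\cdot(\dim\mathcal W+n)\big)=O\big(\sqrt\delta\log(1/\delta)\big)N+o(N).$$

Letting $\delta\to0$ sufficiently slowly completes the induction. ∎

## D Proof of Theorem 1

### D.1 Passing to the Limit

Append closure rounds to the exploration of Lemma 5. Let their number diverge so slowly that there are still $o(N)$ queries. Write $\mathcal W_k$ and $\mathcal U_k$ for the spans after $k$ of these rounds, and define $\xi=\boldsymbol\xi\mathbf w^\top$ and $g=\mathbf g\boldsymbol\ell^\top$. By Lemma 4, $G$ and $\xi$ map $\mathcal W_k$ into $\mathcal U_{k+1}$, and $g$ maps $\mathcal U_k$ into $\mathcal W_{k+1}$.

Take any subsequence. Pass to a further one along which the preceding estimates, including (F2) for all words, hold almost surely. Fix an outcome and a nonprincipal ultrafilter on that subsequence.

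Bounded sequences of vectors, modulo null sequences, form a Hilbert space whose inner product is the limit along the ultrafilter. Let $\mathcal H$ be the closure of the sequences lying in $\mathcal W_k$ for some fixed $k$. Define $\mathcal X$ in the same way from the $\mathcal U_k$. Then $e_t\in\mathcal H$, the data vectors lie in $\mathcal X$, and words preserve $\mathcal X$.

By (F2), the maps $\xi:\mathcal H\to\mathcal X$ and $g:\mathcal X\to\mathcal H$ satisfy

$$\xi^*C\xi=\alpha\tau(C)I,\qquad\xi^*Cv=0,\qquad g^*g=I,\qquad g^*e_1=0.\tag{S5}$$

The last identity uses the independence of $\mathbf g$ and $e_1$. Equation (S4) becomes

$$G=\xi+g^*\quad\text{on }\mathcal H.\tag{S6}$$

The identities of Lemmas 1 and 2 are now exact. In particular, $e_t$ minimizes $\langle M_{t-1}e,D_tM_{t-1}e\rangle$ over unit vectors of $\mathcal H$. By Lemma 3, the minimum is at most $\theta(\chi_c)$.

### D.2 One Step of the Recursion

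We prove by induction that the following holds before step $t$.

> The vectors $e_1,\dots,e_{t-1}$ lie in $\mathcal E=\operatorname{span}(e_1)\oplus g\mathcal R_{t-1}$, and $M_{t-1}=G$ on $\mathcal E^\perp$. The space $\mathcal E$ has an orthonormal basis whose images under $\xi$ represent the symbols $\xi_j$ used so far. In this basis, $e_s=\bar e_s$ and $M_{t-1}|_{\mathcal E}=H_{t-1}$.

By (S5), this representation of the symbols preserves inner products. For $t=2$ the statement follows from Lemma 1, because $Ge_1=\xi e_1$.

**A variational identity.** Fix $\chi>0$ and $x\in\mathcal X$, and put $z_*=-\chi\Psi Rx$. The definition of $R$ gives $D(x+z_*)=Rx$. Expanding the square then shows that, for every $z\perp\mathcal R_{t-1}$,

$$\langle x+z,D(x+z)\rangle+\frac{|z|^2}\chi=\langle x,Rx\rangle+\langle z-z_*,(D+\chi^{-1})(z-z_*)\rangle.\tag{S7}$$

The operator $R=D^{1/2}(I+\chi D^{1/2}\Psi D^{1/2})^{-1}D^{1/2}$ is self-adjoint. Minimizing (S7) over $z$ shows that it is positive semidefinite and nonincreasing in $\chi$.

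**A sum of squares.** Write $M=M_{t-1}$ and $e=c+w$, with $c\in\mathcal E$ and $w\perp\mathcal E$. By (S6),

$$Me=x+z,\qquad x=Hc+\xi w,\qquad z=g^*w .$$

Here $z\perp\mathcal R_{t-1}$, because $g\mathcal R_{t-1}\subset\mathcal E$.

By (S5), the sector generated by $\xi w$ is orthogonal to all words applied to the data vectors and the earlier symbols. On this sector $\Psi=I$ and $D=S$, so $R=S(I+\chi S)^{-1}$. Hence

$$\langle x,Rx\rangle=\langle c,A_tc\rangle+(\theta+\chi^{-1})|w|^2,\qquad|z_*|^2=\chi^2|\Psi RHc|^2+q^2|w|^2 .$$

Substituting in (S7) gives

$$\langle Me,DMe\rangle-\theta|e|^2=\langle c,(A_t-\theta)c\rangle+\frac{|w|^2-|g^*w|^2}{\chi}+\langle z-z_*,(D+\chi^{-1})(z-z_*)\rangle.\tag{S8}$$

At $\chi=\chi_t$, all three terms on the right are nonnegative.

**The minimum equals $\theta(\chi_t)$.** If $\chi_t=\chi_c$, this follows from (S8) and Lemma 3.

Otherwise $q<1$. Take $c\ne0$ in the kernel of $A_t-\theta$, and consider the affine map

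$$w\mapsto-\chi\,g\Psi R(Hc+\xi w).$$

It preserves $\mathcal E^\perp$, since $g$ is an isometry whose range is orthogonal to $e_1$. Its Lipschitz constant is $q$, so it has a fixed point $w=gz_*$. For this $w$, all three terms in (S8) vanish.

**Identifying the minimizer.** All three terms must therefore vanish at $e=e_t$. The first gives $(A_t-\theta)c=0$. The second gives $w=gg^*w$, and the third gives $g^*w=z_*$.

Put $r_t=Rx$ and $\omega=|w|$. Then

$$w=-\chi g\Psi r_t,\qquad DMe_t=r_t,\qquad Mw=\xi w-\chi\Psi r_t .$$

The formula for $|z_*|^2$ gives the middle condition of Eq. (4).

If $\omega>0$, add $w/\omega$ to the basis and set $\xi_t=\xi w/\omega$. Its image under $M$ is the column appended in step (c). If $\omega=0$, then $r_t\in\mathcal R_{t-1}$. In both cases,

$$\mathcal E+\operatorname{span}(w)=\operatorname{span}(e_1)\oplus g\mathcal R_t .$$

Lemma 2 gives the stated $m_t$ and $H_t$. It also shows that $M_t=G$ on the complement of the new space. This completes the induction.

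### D.3 Convergence

Every ultrafilter limit is a run of the recursion, which proves the last assertion of the theorem.

At a regular step the only choice is the sign of $c$. Reversing $c$, $\xi_t$ and the new basis vector together changes $(e_t,m_t)$ to $(-e_t,-m_t)$ and leaves the update unchanged. All limits therefore agree up to these signs. Since the initial subsequence was arbitrary, convergence in probability follows.

For Eq. (5), note that $V_t^2\cdots V_t^La_s=b_s$ if $s=t$ or $L=1$. If $s=1$, the same holds up to $o(1)$ by Lemmas 1 and 2. ∎

## E Proofs of the Consequences

### E.1 Corollary 2

At an overfitting step, $A_t-\theta$ is positive definite, so $c=0$ and $\omega=1$. The old columns of $H$ are unchanged. The new column lies in the sector of $\xi_t$, so $m_t=0$. In the other two regimes $q<1$, and Eq. (4) forces $c\neq0$.

The component of $H_t\bar e_t$ in the sector of $\xi_t$ is $\omega\Gamma\xi_t$, where

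$$\Gamma=(I-\Lambda_tS)(I+\chi S)^{-1}.$$

Since $\Gamma(I-\Pi_t)=I-\Pi_t$, we have $\Gamma\Gamma^\top\succeq I-\Pi_t$. Thus

$$\lim|BM_te_t|^2\ge\alpha\omega^2\,\tau\big(B^\top B(I-\Pi_t)\big).$$

If the right side is positive and $m_t=0$, the test loss diverges. ∎

### E.2 Corollary 3

At step 2 we have $\Psi=I$.

(i) Here $D_2$ is a projection, so $R=D_2/(1+\chi)$ and $\gamma_2=1-|D_2H_1|^2/\alpha$. Direct evaluation gives

$$|D_2H_1|^2=\alpha(1-\gamma_{\rm feature})+u^{-1}\big(|\Pi_2v_1|^2-|v_1|^2\cos^2\vartheta\big).$$

With Eq. (3), this is Eq. (7).

Write $\gamma=\gamma_2$. Above the threshold, $q^2=1/(\alpha\gamma^2)$, and Eq. (4) becomes

$$(1-q^2)(1-|c|^2)=q^2(1-\gamma)|c|^2,\qquad\text{so}\qquad|c|^2=\frac{\alpha\gamma^2-1}{\alpha\gamma^2-\gamma}.\tag{S9}$$

Since $r_2\perp v_2$, we have $m_2=c\langle v_2,v_1\rangle/(\sqrt u\,|v_2|^2)$. This proves (i).

(ii) Put

$$R_S=S_2(I+\chi_cS_2)^{-1}=X_2^\top\Omega X_2/N_0 .$$

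The equation for $\chi_c$ is then $q(\chi_c)=1$. Use $\langle x,D_2x\rangle=\min_m\langle x-mv_2,S_2(x-mv_2)\rangle$ in (S7), and exchange the minima over $m$ and $z$. This gives

$$\langle v_1,Rv_1\rangle=\min_m\langle v_1-mv_2,R_S(v_1-mv_2)\rangle .$$

Also,

$$A_2(\chi_c)-\theta(\chi_c)=\chi_c^{-1}-\alpha\tau(\Pi_1R_S)+\langle v_1,Rv_1\rangle/u .$$

Substituting $X_2v_1/\sqrt{N_0}=\hat Y/\sqrt N$ and $X_2v_2/\sqrt{N_0}=Y_2/\sqrt N$ gives Eq. (8). ∎

### E.3 Theorem 4

Write $\Pi_t=\Pi_0+\Pi_t'$ for the shared and private parts, and put $Q=\Pi_0-vv^\top/|v|^2$. Then $D_t=Q+\Pi_t'$. The test task has index $T+1$.

Suppose first that $\alpha\rho^2>1$. We claim that the following hold before step $t$.

1. $\Pi_j'H=\Pi_j'(\xi_1,\dots,\xi_{t-1})$ and $\Pi'_j\mathcal R_{t-1}=\{0\}$ for all $j\ge t$.
2. $\ker QH=\operatorname{span}(\bar e_{t-1})$.
3. $H^*v=|v|^2u^{-1/2}\bar e_1$.

They hold at $t=2$. By property 1,

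$$A_t=\frac{\alpha(1-\rho)}{1+\chi}I+(QH)^*R\,QH.\tag{S10}$$

The operator $R$ is positive definite on the range of $Q$. By property 2, the least eigenvalue of $A_t$ is therefore simple, with eigenvector $\bar e_{t-1}$. Hence $\gamma_t=\rho$ and $(1+\chi_t)^{-1}=1-1/(\alpha\rho)$.

The residual is

$$r_t=\frac{\Pi_t'Hc+\omega\Pi_t\xi_t}{1+\chi},$$

and both of its terms are orthogonal to $\mathcal R_{t-1}$. So (S9) applies with $\gamma=\rho$. It gives $c=\sqrt\kappa\,\bar e_{t-1}$ and $\omega^2=1-\kappa$.

Properties 1 and 3 persist because $r_t\in\operatorname{range}D_t$. For property 2, step (c) gives

$$QH_t(x,x')=QH_{t-1}x+\big(x'-\omega\langle c,x\rangle-\omega^2x'\big)\frac{Q\xi_t}{1+\chi}.$$

The two terms are orthogonal. Both vanish exactly when $(x,x')$ is a multiple of $(c,\omega)=\bar e_t$. This completes the induction.

It follows that $\langle\bar e_s,\bar e_t\rangle=\kappa^{(t-s)/2}$. Property 3 then gives $m_t^2=\kappa^{t-1}/u$.

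The shared test examples are fitted exactly. By property 1, the test loss converges to $\alpha(1-\rho)/(m_t^2|v|^2)$. Dividing by its value at $t=1$ gives the limit of $\mathcal G_t$.

For $j>s$, we have $\Pi_sr_j=\omega\Pi_0\xi_j/(1+\chi)$, and these vectors are mutually orthogonal. For $s=1$ or $L=1$, Eq. (5) therefore gives

$$\lim F_{t,s}=\frac{1}{m_s^2|v|^2}\cdot\frac{\alpha\rho(1-\kappa)}{(1+\chi)^2}\sum_{j=s+1}^t\kappa^{j-s}=\kappa^{1-s}F_{\max}(1-\kappa^{t-s}).$$

Now suppose $\alpha\rho^2<1$. Inductively, property 1 holds and $QH=0$. Indeed, (S10) then gives $\gamma_t=\rho$, so step $t$ is in the overfitting regime. It leaves the old columns unchanged and adds the column $(I-\Pi_t)\xi_t$, which preserves both statements. Corollary 2 finishes the proof. ∎

### E.4 Theorem 5

After the overfitting step,

$$H_t=\big(H_{t-1},\,(I-\Pi_t)\xi_t\big),\qquad\mathcal R_t=\mathcal R_{t-1}\oplus\operatorname{span}(\Pi_t\xi_t).$$

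Both $D_{t+1}$ and $\Psi$ preserve the sector of $\xi_t$ and its orthogonal complement. So $A_{t+1}$ is block diagonal, and its first block is the matrix $A'$ obtained when task $t$ is omitted.

Put $h=\Pi_{t+1}(I-\Pi_t)\xi_t$. Cyclicity of the trace gives

$$\langle\Pi_t\xi_t,h\rangle=\alpha\tau\big(\Pi_t\Pi_{t+1}(I-\Pi_t)\big)=0,\qquad|h|^2=\alpha(1-\varphi).$$

Thus $\Psi h=D_{t+1}h=h$, and $R(I-\Pi_t)\xi_t=h/(1+\chi)$. Hence

$$A_{t+1}(\chi)=A'(\chi)\oplus\frac{\alpha(1-\varphi)}{1+\chi}.$$

Step (a) selects the smaller of the two values of $\chi$ that the blocks would select separately. Below $\chi_c$, the similarity is $(1+\chi)/(\alpha\chi)$, which decreases in $\chi$ and exceeds $\alpha^{-1/2}$. If both blocks select $\chi_c$, Eq. (6) takes the larger of their similarities directly. In either case $\gamma_{t+1}=\max(\varphi,\gamma')$.

If $\gamma'>\max(\varphi,\alpha^{-1/2})$, then $c$ lies in the first block. The sector of $\xi_t$ plays no part in the step, so $m_{t+1}$ is unchanged.

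If $\varphi>\max(\gamma',\alpha^{-1/2})$, the step is regular and $c$ is a nonzero multiple of $\bar e_t$. The vector $H\bar e_{t+1}$ then lies in the sectors of $\xi_t$ and $\xi_{t+1}$, so $m_{t+1}=0$. Equation (S9) applies with $\gamma=\varphi$, and shows that $\omega>0$ when $\varphi<1$.

Finally, let $L=1$, and let $B$ belong to the training set of task $t$. A bounded condition number makes $B$ bounded and gives $B^\top B\succeq\delta\Pi_t$ for some $\delta>0$. Since task $t$ was fitted exactly at time $t$,

$$\frac{F_{t+1,t}}{|b_t|^2}=|B(M_{t+1}-M_t)e_t|^2\to|c|^2\langle r_{t+1},B^\top Br_{t+1}\rangle\ge\frac{\delta\,|c|^2\omega^2\alpha\varphi}{(1+\chi)^2}>0 .$$

As $|b_t|\to\infty$, the forgetting diverges. ∎
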